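# A Short Proof of the Projectivity Criterion for Two-Variable Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov Logic Network (MLN) specifies one probability distribution for each domain size. It is *projective* when the distributions on smaller domains are the marginals of those on larger ones. Malhotra and Serafini proved that a two-variable MLN is projective exactly when a certain symmetric matrix, computed from its weights, has all entries equal. Their proof evaluates the partition function and analyzes power sums as the domain grows. We give a self-contained proof that needs neither step. Both directions come from summing out one domain element, and the hard direction reduces to expanding one square. The proof also shows that projectivity is decided by the domains of sizes two and three.

## 1 Introduction

Models in Statistical Relational Learning are often trained on one domain and queried on another. The answer to a query may then change merely because the number of objects has changed. Projectivity [5, 9] is the property that rules this out. Most Markov Logic Networks [8] lack it, and Malhotra and Serafini [7, Theorem 2] determined exactly which two-variable MLNs have it. Let $f_{ij}$ be the total weight of all the ways of relating an element of 1-type $i$ to an element of 1-type $j$. Their theorem says that the MLN is projective if and only if all the $f_{ij}$ are equal.

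Our aim is a simpler proof of this theorem. Suppose a third element is added to two elements of 1-types $j$ and $k$. Summing over all the ways of doing so multiplies the weight by a weighted inner product of rows $j$ and $k$ of the matrix $(f_{ij})$. Projectivity makes all these inner products equal, including those with $j=k$. The rows are therefore at distance zero from each other, and a symmetric matrix with equal rows is constant.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 writes the MLN distribution as a product, and Section 5 proves the theorem. No outside result is used in these two sections. Section 6 recovers the description of projective MLNs as block models, and Section 7 compares the two proofs.

## 2 Related work

Shalizi and Rinaldo [9] characterized projectivity for exponential families of random graphs. Jaeger and Schulte [5] brought the notion to relational models. They showed that an MLN is projective if, within each formula, all atoms have the same variables. Malhotra and Serafini [7] gave the exact criterion for two variables and introduced Relational Block Models. Weitkämper [10] later connected these models to the strong independence principle of inductive logic, and Chen, Weitkämper and Malhotra [3] studied how MLNs generalize across domain sizes. Buchman and Poole [2] considered the related problem of adding a variable to an MLN without disturbing the existing distribution.

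The closest work is [7], which contains the only earlier proof of the criterion known to us. Our account of it follows the arXiv text; we have not examined the proceedings version or the thesis [6].

We take from [7] the parameters, the product form (Proposition 1) and the one-element marginalization identity (4), and we derive them again below. The decomposition into types behind them is standard in weighted model counting [1]. Our contribution is the argument from (4) onward. Its key step is the equality case of the Cauchy–Schwarz inequality, a classical device that is used in a similar way for codegrees in quasi-random graphs [4].

## 3 Background

**Basic Definitions.** We write $[n]=\{1,\dots,n\}$. The language has finitely many relation symbols, and no function or constant symbols. We take the arities to be one or two; Remark 1 covers higher arities. An *$n$-world* $\omega$ assigns a truth value to each ground atom over the domain $[n]$. For $m<n$, its restriction to the atoms over $[m]$ is written $\omega\downarrow[m]$.

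**1-Types and 2-Tables.** A *1-type* is a truth assignment to the atoms whose only variable is $x$, such as $A(x)$ and $R(x,x)$. A *2-table* is a truth assignment to the atoms whose variables are exactly $x$ and $y$, such as $R(x,y)$ and $R(y,x)$. We index the 1-types by $[u]$ and the 2-tables by $[b]$, and we identify each with its conjunction of literals, $i(x)$ or $l(x,y)$. The expression $ijl(x,y)$ abbreviates $i(x)\land j(y)\land l(x,y)\land(x\neq y)$.

**Worlds as Multi-relational Graphs.** Given an $n$-world, let $x_q$ be the 1-type of the element $q$. For $q<r$, let $y_{qr}$ be the 2-table of the pair $(q,r)$. Each ground atom is recorded in exactly one of these entries. Hence the $n$-worlds correspond bijectively to the pairs
$$(\mathbf x,\mathbf y)\in[u]^n\times[b]^{\binom n2}.$$

**Families of Distributions and Projectivity.** Suppose that for each $n\ge1$ we have a distribution $P^{(n)}$ on $n$-worlds, invariant under permutations of $[n]$. We write $P^{(n)}\downarrow[m]$ for the distribution of $\omega\downarrow[m]$ when $\omega$ is drawn from $P^{(n)}$.

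**Definition 1.** The family is *projective* if $P^{(n)}\downarrow[m]=P^{(m)}$ whenever $1\le m<n$.

Elements can be removed one at a time, so it is equivalent to require $P^{(n+1)}\downarrow[n]=P^{(n)}$ for every $n\ge1$.

## 4 Markov Logic Networks: The Product Form

A *two-variable MLN* $\Phi$ is a finite set of pairs $(\phi,a)$, where $a\in\mathbb R$ and $\phi$ is a quantifier-free formula in one or both of the variables $x,y$. It defines the permutation-invariant distributions
$$P^{(n)}_\Phi(\omega)=\frac1{Z(n)}\exp\Bigl(\sum_{(\phi,a)\in\Phi}a\,N(\phi,\omega)\Bigr).$$
Here $N(\phi,\omega)$ counts the groundings of $\phi$ that hold in $\omega$, and $Z(n)$ is the normalizing constant. We call $\Phi$ projective if this family is.

Let $\Phi_2$ consist of the weighted formulas in which both variables occur. Write $\phi(x,x)$ for $\phi$ with every variable replaced by $x$. The parameters of [7] are the positive numbers
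$$
\begin{aligned}
s_i&=\exp\Bigl(\sum_{(\phi,a)\in\Phi}a\,\mathbb 1_{i(x)\models\phi(x,x)}\Bigr),\\
t_{ijl}&=\exp\Bigl(\sum_{(\phi,a)\in\Phi_2}a\,\bigl(\mathbb 1_{ijl(x,y)\models\phi(x,y)}+\mathbb 1_{ijl(x,y)\models\phi(y,x)}\bigr)\Bigr),\\
f_{ij}&=\sum_{l\in[b]}t_{ijl}.
\end{aligned}\tag{1}
$$

**Proposition 1 ([7]).** *The matrix $(f_{ij})$ is symmetric, and*
$$P^{(n)}_\Phi(\mathbf x,\mathbf y)=\frac1{Z(n)}\prod_{q\in[n]}s_{x_q}\prod_{1\le q<r\le n}t_{x_qx_ry_{qr}}.\tag{2}$$

*Proof.* Group the groundings by the set of elements they use. Those using only $q$ contribute the factor $s_{x_q}$. Those using exactly $q$ and $r$, with $q<r$, contribute $t_{x_qx_ry_{qr}}$. This proves (2).

Exchanging $x$ and $y$ induces a permutation $l\mapsto l^*$ of the 2-tables, and (1) gives $t_{ijl}=t_{jil^*}$. Summing over $l$ gives $f_{ij}=f_{ji}$. ∎

## 5 Projectivity in Markov Logic Networks

We first sum out one element, and then read off both directions of the theorem. For $\mathbf x\in[u]^n$, define
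$$g_n(\mathbf x)=\sum_{i\in[u]}s_i\prod_{q\in[n]}f_{x_qi}.\tag{3}$$

**Lemma 1 (One more element).** *$P^{(n+1)}_\Phi\downarrow[n]=P^{(n)}_\Phi$ if and only if $g_n$ is constant on $[u]^n$.*

*Proof.* An extension of $(\mathbf x,\mathbf y)$ to $[n+1]$ consists of a 1-type $i$ for the new element and a 2-table $l_q$ for each pair $(q,n+1)$. It multiplies the product in (2) by $s_i\prod_q t_{x_qil_q}$. The sum of this factor over $i,l_1,\dots,l_n$ is $g_n(\mathbf x)$. Hence
$$\bigl(P^{(n+1)}_\Phi\downarrow[n]\bigr)(\mathbf x,\mathbf y)=\frac{Z(n)}{Z(n+1)}\;g_n(\mathbf x)\;P^{(n)}_\Phi(\mathbf x,\mathbf y).\tag{4}$$
If $g_n$ is constant, the two probability distributions are proportional, and so they are equal. If they are equal, dividing by $P^{(n)}_\Phi(\mathbf x,\mathbf y)>0$ gives $g_n(\mathbf x)=Z(n+1)/Z(n)$ for every $\mathbf x$. ∎

**Lemma 2 (Sufficiency).** *If all the $f_{ij}$ have the same value $F$, then $\Phi$ is projective.*

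*Proof.* For every $n$, the function $g_n=F^n\sum_is_i$ is constant. Apply Lemma 1. ∎

**Lemma 3 (Necessity).** *If $P^{(3)}_\Phi\downarrow[2]=P^{(2)}_\Phi$, and in particular if $\Phi$ is projective, then all the $f_{ij}$ are equal.*

*Proof.* By Lemma 1, $g_2(j,k)=\sum_is_if_{ji}f_{ki}$ is constant. Therefore, for all $j,k\in[u]$,
$$\sum_{i\in[u]}s_i\,(f_{ji}-f_{ki})^2=g_2(j,j)-2g_2(j,k)+g_2(k,k)=0.\tag{5}$$
Every $s_i$ is positive, so any two rows of $(f_{ij})$ coincide. Together with symmetry, this gives $f_{ij}=f_{j'j}=f_{jj'}=f_{i'j'}$ for all $i,j,i',j'$. ∎

Lemmas 2 and 3 prove the theorem.

**Theorem 1 (Malhotra and Serafini [7]).** *A two-variable MLN is projective if and only if*
$$f_{ij}=f_{i'j'}\qquad\text{for all } i,j,i',j'\in[u].$$

*Remark 1.* The proof also covers relation symbols of arity three or more. Ground atoms with at least three distinct elements occur in no grounding, so (2) still gives the probability of each world. In an extension, the new atoms of this kind can be set freely. This multiplies the right side of (4) by a positive factor that depends only on $n$, which does not affect Lemma 1.

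## 6 Relational block model

The block model description of projective MLNs [7, Theorem 3] also follows without computing $Z(n)$. In a *Relational Block Model*, the elements receive independent 1-types, type $i$ having probability $p_i$. Given these 1-types, each pair $q<r$ independently receives the 2-table $l$ with probability $w_{x_qx_rl}$, where $w_{ijl}=w_{jil^*}$.

**Corollary 1 ([7]).** *A projective two-variable MLN is the Relational Block Model with*
$$p_i=\frac{s_i}{\sum_js_j},\qquad w_{ijl}=\frac{t_{ijl}}{F},$$
*where $F$ is the common value of the $f_{ij}$.*

*Proof.* We have $\sum_ip_i=1$, $\sum_lw_{ijl}=1$ and $w_{ijl}=w_{jil^*}$, so the model is well defined. It gives $(\mathbf x,\mathbf y)$ the probability $\prod_qp_{x_q}\prod_{q<r}w_{x_qx_ry_{qr}}$. This distribution is proportional to (2), and hence equal to it. ∎

## 7 Comparison to the Previous Proof

For sufficiency, [7] expresses $Z(n)$ as a sum over the cardinalities of the 1-types and evaluates it by the multinomial theorem. It then sums out $n-m$ elements at once, using a second multinomial sum. Lemma 2 avoids both calculations, because proportional distributions are equal.

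For necessity, [7] derives (4) and uses the constancy of $g_n$ for arbitrarily large $n$. The argument continues in an appendix, in three steps:

1. A lemma on weighted power sums is proved by repeatedly removing leading terms.
2. The lemma is applied to worlds with a single 1-type, to show that all columns of $(f_{ij})$ have the same set of entries.
3. A second comparison of leading terms, for worlds with equally many elements of each 1-type, is combined with an argument about the largest entry.

Identity (5) replaces all three steps. Because it involves only $g_2$, it also gives a stronger conclusion.

**Corollary 2.** *A two-variable MLN is projective if and only if $P^{(3)}_\Phi\downarrow[2]=P^{(2)}_\Phi$.*

*Proof.* The equality is part of Definition 1. Conversely, it implies projectivity by Lemma 3 followed by Lemma 2. ∎

Smaller domains do not suffice.

*Example 1.* Take one unary predicate $A$ and the single formula $A(x)\leftrightarrow A(y)$ with weight $a\ne0$. There are two 1-types and one (empty) 2-table, and
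$$s_1=s_2=e^a,\qquad f_{11}=f_{22}=e^{2a},\qquad f_{12}=f_{21}=1.$$
Thus $g_1(1)=g_1(2)=e^a(e^{2a}+1)$, and Lemma 1 gives $P^{(2)}_\Phi\downarrow[1]=P^{(1)}_\Phi$. However, $f_{11}\neq f_{12}$, so the MLN is not projective.

## 8 Conclusion

The Malhotra–Serafini criterion follows from summing out one element and expanding one square. The argument shows that every non-projective two-variable MLN, whatever the number of its predicates, is already inconsistent between domain sizes two and three. It would be interesting to know whether MLNs with $k$ variables admit a similar test, on domains whose size depends only on $k$.
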